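\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{parskip}
\usepackage{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\st}{\mathrm{st}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\op}[1]{\|#1\|_{\mathcal L}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{lem}{Lemma}

\title{Minimax estimation of Functional Principal Components under unknown dependent noise and on arbitrary grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When $n$ curves with an $\alpha$-H\"older covariance kernel are observed with white noise at $p$ equispaced points, the covariance eigenfunctions can be estimated at the minimax rate $n^{-1}+p^{-2\alpha}$. We determine the minimax rate on every grid, for noise whose covariance is unknown and only bounded by an arbitrary non-increasing function of the lag, under a moment of order $q\in(2,4]$. The rate is the sum of a sampling term, a power sum of the spacings, and a new term which measures the confounding of signal and noise. On the regular grid, and on any grid fine enough for the eigengap, our bounds match up to a factor depending only on $\alpha$. The estimator adapts to the dependence of the noise without loss. If the noise correlations decay like $|j-k|^{-\kappa}$ and $\alpha>1$, the white-noise rate persists if and only if $\kappa\ge\alpha^2$. For stationary noise and $\alpha>3/2$, the threshold drops to $2\alpha^2/3$. We also obtain the minimax rates for eigenvalues. These can be faster than the eigenfunction rates on irregular grids, and slower under stationary noise.
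\end{abstract}

\section{Introduction}\label{sec:intro}

Functional Principal Component Analysis (FPCA) describes a sample of random curves through the leading eigenfunctions of their covariance operator. In many applications the $n$ curves are recorded, with measurement errors, at the same $p$ points. The risk then has a sampling part and a discretization part, as shown for the mean function in \cite{CY11}.

For eigenfunctions, the rate $n^{-1}+p^{-2\alpha}$ was obtained in \cite{Bel25} for kernels of H\"older regularity $\alpha\le1$. Bourarach, Picard, Rivoirard and Roche \cite{Bou26} extended it to all $\alpha>0$ and to every rank $\ell$. Their Theorem~4 bounds the quadratic risk of a Coiflet estimator by
\begin{equation}\label{eq:source}
\frac1{g^2}\Big(\frac{C_{\sigma,M}}{n}+C_{\phi,\alpha}\frac{L^2}{p^{2\alpha}}\Big),
\end{equation}
where $g$ is the eigengap at rank $\ell$, $L$ is the H\"older constant and $M$ bounds the fourth moments of the process. It assumes a regular dyadic grid and i.i.d.\ Gaussian errors of known variance $\sigma^2$. Their lower bound has the same powers of $n$ and $p$, with other spectral factors. Holzmann and Wilk \cite{HW26} then found the optimal rates for eigenvalues, and for eigenfunctions in supremum norm. They use the estimator of \cite{BH24}, which needs no smoothness across the diagonal and no knowledge of the noise variance. For random designs and growing ranks, see \cite{ZWY25,YY26}.

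All these results assume independent errors. The noise then affects only the diagonal of the covariance matrix of the data, which can be corrected or discarded \cite{YMW05}. Successive readings of an instrument, however, often have correlated errors. Beran and Liu \cite{BL16} study the asymptotic behaviour of FPCA estimators in such a setting. Descary and Panaretos \cite{DP19} separate an analytic kernel of finite rank from an unknown banded one, and point out that identifiability fails without analyticity. For a H\"older kernel, the question is therefore how much accuracy is lost. We are not aware of a minimax answer, nor of one for general irregular grids.

In this work we give both answers. Our contributions are the following.
\begin{enumerate}
\item Let $h_0,\dots,h_p$ be the spacings of the grid, and let the noise covariance at lag $u$ be bounded by a non-increasing function $\varrho(u)$. Under fourth moments bounded by $V^2$, we replace \eqref{eq:source} by
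\begin{equation}\label{eq:intro}
\frac{C_\alpha}{g^2}\bigg(\frac{V^2}{n}+L^2\sum_{j}h_j^{2\alpha+1}+\Big(Lb_*^{\alpha+1}+\int_{b_*}^1\varrho(u)\,du\Big)^2\bigg),
\end{equation}
where $b_*$ is the lag at which $\varrho(u)$ crosses $Lu^\alpha$. The estimator does not use $\varrho$. Moments of order $q\in(2,4)$ are covered as well.
\item We prove a matching lower bound for every grid and every $\varrho$. If the grid is regular, or if $L\max_jh_j^\alpha\le g$, the ratio of the bounds depends only on $\alpha$. In particular, the factor $g^{-2}$ cannot be improved in any of the three terms.
\item We find the minimax rate for eigenvalues. Its grid term is $(\sum_jh_j^{\alpha+1})^2$.
\item We find the minimax rates when the noise is stationary. This assumption can improve the rate for eigenfunctions, but not the rate for eigenvalues.
\item For polynomially decaying correlations, we deduce necessary and sufficient conditions for the rate $n^{-1}+p^{-2\alpha}$ to hold.
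\end{enumerate}

Several ingredients are borrowed. Deleting a band around the diagonal is the idea of \cite{DP19}, and working on one side of the diagonal follows \cite{MP24,BH24}. The two grid terms are one-dimensional versions of the quantities by which Krieg and Sonnleitner \cite{KS20} characterize noiseless approximation and integration from arbitrary points. The width of the band is selected by a variant of the method of \cite{GL11}. Clipping for upper bounds, and rare large values for lower bounds, are standard devices under weak moments \cite{BCL13,DLLO16}.

\paragraph{Outline of the paper.}
The model and the quantities that govern the rates are defined in Section~\ref{sec:model}. Lower bounds are stated in Section~\ref{sec:lb}. Section~\ref{sec:ub} contains the estimators and the main result, Theorem~\ref{thm:main}. Section~\ref{sec:ex} treats examples. The theorems are proved in Appendix~\ref{sec:proofs}.

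\paragraph{Notation:}
We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $\mathbb L^2([0,1])$, $\|\cdot\|_1$ for the $\mathbb L^1$ norm and $\one$ for the constant function $1$. The distance up to sign is $d(f,f')=\min(\|f-f'\|,\|f+f'\|)$. A symmetric kernel $S$ is identified with its integral operator, of norm $\op S$. We recall Schur's bound $\op S\le\sup_s\int|S(s,t)|\,dt$. We set
\[
\lambda_\ell(S)=\sup_{\dim U=\ell}\ \min_{f\in U,\ \|f\|=1}\langle Sf,f\rangle .
\]
This is the $\ell$-th largest positive eigenvalue of $S$, or $0$ if there is none, and $|\lambda_\ell(S)-\lambda_\ell(S')|\le\op{S-S'}$ (Weyl's inequality). If $\lambda_\ell(S)>0$, then $\psi_\ell(S)$ is an associated unit eigenfunction; otherwise $\psi_\ell(S)=\one$.

Throughout, $\alpha=m+\beta$ with $m\ge0$ an integer and $\beta\in(0,1]$. For an interval $I$, $[f]_{\alpha,I}$ is the $\beta$-H\"older constant of $f^{(m)}$ on $I$, and $[f]_\alpha=[f]_{\alpha,[0,1]}$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\alpha$ and may change from line to line. We write $x\asymp y$ if $x/y$ lies between two positive constants, whose dependence is specified in each statement.

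\section{Model and regularity classes}\label{sec:model}

Let $0\le t_1<\dots<t_p\le1$ be any deterministic grid. Put $t_0=0$, $t_{p+1}=1$ and
\[
h_j=t_{j+1}-t_j,\qquad h_{\max}=\max_{0\le j\le p}h_j,\qquad D_x=\sum_{j=0}^ph_j^{x+1}\quad(x>0).
\]
By convexity, $(p+1)^{-\alpha}\le D_\alpha\le D_{2\alpha}^{1/2}$. The \emph{regular grid} is $t_j=(j-1)/p$, for which $D_x=p^{-x}$. The data are
\begin{equation}\label{eq:model}
Y_i(t_j)=X_i(t_j)+\varepsilon_{i,j},\qquad 1\le i\le n,\quad1\le j\le p,
\end{equation}
where the pairs $(X_i,\varepsilon_{i,\cdot})$ are independent copies of a centered pair $(X,\varepsilon)$. The process $X$ has a continuous covariance kernel $K$, with operator $\Gamma$ and eigenelements $\lambda_k=\lambda_k(\Gamma)$, $\psi_k=\psi_k(\Gamma)$. Let
\[
G_{jk}=\E[Y(t_j)Y(t_k)],\qquad \Sigma_{jk}=G_{jk}-K(t_j,t_k).
\]
If $\varepsilon$ and $X$ are uncorrelated, which we do not require, then $\Sigma$ is the covariance matrix of $\varepsilon$.

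Fix $\alpha,L,V,g>0$, $q\in(2,4]$, a rank $\ell\ge1$ and a non-increasing function $\varrho:(0,1]\to[0,2V]$, called the envelope. All of them may depend on $n$ and on the grid. Let $\Q$ be the class of laws of $(X,\varepsilon)$ such that:
\begin{description}
\item[(H1)] $[K(\cdot,t)]_{\alpha,[0,t]}\le L$ and $[K(\cdot,t)]_{\alpha,[t,1]}\le L$ for all $t\in[0,1]$;
\item[(H2)] $\E|X(t)|^q\le V^{q/2}$ and $\E|Y(t_j)|^q\le V^{q/2}$ for all $t$ and $j$;
\item[(H3)] $|\Sigma_{jk}|\le\varrho(|t_j-t_k|)$ for all $j\ne k$;
\item[(H4)] $|\lambda_k-\lambda_\ell|\ge g$ for all $k\neq\ell$.
\end{description}
Condition (H2) gives $|K|\le V$ and $|\Sigma_{jk}|\le2V$, so the bound $\varrho\le2V$ is no restriction. We also have $g\le\lambda_\ell\le V$ on $\Q$. The setting of \eqref{eq:source} is contained in the case of the regular grid with $\varrho=0$, $q=4$ and $V^2=8(M+3\sigma^4)$.

Like \eqref{eq:source} and \cite{HW26}, we use the absolute eigengap. A constraint on the relative gap alone is preserved when $X$ is multiplied by a small constant, so it cannot give uniform consistency in the presence of Gaussian noise of fixed variance.

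On the regular grid we also consider the subclass $\Q^{\st}\subset\Q$ with \emph{stationary noise}. It consists of the laws for which $\Sigma_{jk}=\gamma(|j-k|)$ for all $j,k$ and some unknown sequence $\gamma$, and for which $[K(\cdot,t)]_\alpha\le L$ for all $t$, as in \cite{Bou26}. The minimax risks over a class $\mathcal C$ are
\[
\R_\psi(\mathcal C)=\inf_{\widehat\psi}\sup_{\mathcal C}\E\big[d^2(\widehat\psi,\psi_\ell)\big],\qquad
\R_\lambda(\mathcal C)=\inf_{\widehat\lambda}\sup_{\mathcal C}\E\big[(\widehat\lambda-\lambda_\ell)^2\big],
\]
with infima over all estimators based on \eqref{eq:model}.

Sampling enters the rates through $v_n=Vn^{2/q-1}$, and the grid through $D_\alpha$ and $D_{2\alpha}$. To describe the effect of the noise, define
\[
b_*=\inf\big(\{u\in(0,1]:\varrho(u)\le Lu^\alpha\}\cup\{1\}\big),\qquad
\bar\varrho(u)=\begin{cases}Lb_*^\alpha&\text{if }0\le u\le b_*,\\ \varrho(u)&\text{if }b_*<u\le1.\end{cases}
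\]
By monotonicity, $\varrho\ge Lb_*^\alpha$ on $(0,b_*)$ and $\varrho\le Lb_*^\alpha$ on $(b_*,1]$. Hence $\bar\varrho$ is non-increasing, it is at most $\min(L,2V)$, and $\bar\varrho\le\varrho$ on $(0,1]\setminus\{b_*\}$. We set
\begin{equation}\label{eq:Delta}
F(u)=\int_u^1\bar\varrho(x)\,dx,\qquad \Delta=F(0)=Lb_*^{\alpha+1}+\int_{b_*}^1\varrho(x)\,dx,\qquad \Delta_{\st}=\|F\| .
\end{equation}
Thus $\Delta_{\st}\le\Delta\le Lb_*^\alpha$, and both quantities vanish if $\varrho=0$. One may think of $\bar\varrho(|s-t|)$ as the size of the part of $K(s,t)$ that could equally be attributed to the noise.

\section{Minimax lower bounds}\label{sec:lb}

A lower bound requires the gap to be compatible with the smoothness and the variance. We assume
\begin{equation}\label{eq:compat}
g\le c_0\min\big(L\,\ell^{-\alpha-1},\,V\ell^{-1}\big),\qquad c_0=\min\Big(\frac1{40\pi^\alpha},\frac1{192}\Big).
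\end{equation}

\subsection{Lower bound for eigenfunctions}

\begin{thm}[Lower bound for the $\ell$-th eigenfunction]\label{thm:lbfun}
Under \eqref{eq:compat}, for every $n\ge1$, every grid and every envelope,
\[
\R_\psi(\Q)\ge c\min\bigg\{1,\ \frac1{g^2}\Big(v_n^2+\sum_{j=0}^ph_j\min(Lh_j^\alpha,g)^2+\Delta^2\Big)\bigg\}.
\]
On the regular grid,
\[
\R_\psi(\Q^{\st})\ge c\min\Big\{1,\frac{v_n^2+L^2p^{-2\alpha}}{g^2}\Big\}+c\,\frac{\Delta_{\st}^2}{L^2}.
\]
\end{thm}

The terms in $\Delta$ and $\Delta_{\st}$ come from a Gaussian process that is both smooth enough to be part of the signal and weakly dependent enough to be the noise. Its covariance mixes all scales between $b_*$ and $1$, which is what allows a general envelope. One consequence is an inconsistency result: if $\varrho$ is fixed and not identically zero, the risk stays bounded away from zero however large $n$ and $p$ are.

\subsection{Lower bound for eigenvalues}

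\begin{thm}[Lower bound for the $\ell$-th eigenvalue]\label{thm:lbval}
Under \eqref{eq:compat}, for every $n\ge1$, every grid and every envelope,
\[
\R_\lambda(\Q)\ge c\min\bigg\{g^2,\ v_n^2+\Big(\sum_{j=0}^ph_j\min(Lh_j^\alpha,g)\Big)^2+\Delta^2\bigg\}.
\]
On the regular grid, the same bound holds for $\R_\lambda(\Q^{\st})$.
\end{thm}

Both theorems are proved in Subsection~\ref{sec:prooflb}, using only kernels that are smooth across the diagonal. For white noise, $q=4$ and the regular grid, Theorem~\ref{thm:lbval} gives back the rate $n^{-1}+p^{-2\alpha}$ of \cite[Theorem~8]{HW26}.

\section{Off-diagonal extrapolation and minimax upper bounds}\label{sec:ub}

\subsection{An estimator that adapts to the noise}\label{sec:est}

We estimate $G_{jk}$ by
\[
\widehat G_{jk}=\frac1n\sum_{i=1}^n\max\big\{-T,\min\{T,Y_i(t_j)Y_i(t_k)\}\big\},
\]
with $T=Vn^{2/q}$ if $q<4$ and $T=\infty$ if $q=4$. We also write $\widehat G(t_j,t_k)$ for $\widehat G_{jk}$, and similarly for $G$ and $\Sigma$.

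The value $K(s,t)$ will be extrapolated from grid points near $s$ and grid points near $t$. The two groups must be far enough from each other for their errors to be weakly correlated. Each group must also be spread out enough for the extrapolation to be stable. Let $N=2m+1$, assume $h_{\max}\le1/(8N)$, and define the local scale of the grid by
\[
H(s)=N\max\big\{h_j:\ \operatorname{dist}(s,[t_j,t_{j+1}])\le3Nh_j\big\}\in(0,1/8].
\]
For a width $b\in(0,1/8]$ and $0\le s\le t\le1$, set
\[
r=\max\{H(s),H(t),b\,1_{\{t-s\le b\}}\}.
\]
For $0\le i\le m$, let $x_i$ and $y_i$ be the leftmost grid points of the intervals
\begin{equation}\label{eq:windows}
(1-3r)s+\frac rN[2i,2i+1]\qquad\text{and}\qquad(1-3r)t+2r+\frac rN[2i,2i+1],
\end{equation}
respectively. We check in Subsection~\ref{sec:proofub} that these points exist. With the Lagrange weights $w_i=\prod_{k\ne i}\frac{s-x_k}{x_i-x_k}$ and $w_i'=\prod_{k\ne i}\frac{t-y_k}{y_i-y_k}$, put
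\begin{equation}\label{eq:Khat}
\widehat K_b(s,t)=\widehat K_b(t,s)=\sum_{i,k=0}^mw_iw_k'\,\widehat G(x_i,y_k).
\end{equation}
This kernel is symmetric and piecewise polynomial.

It remains to choose $b$ in $\mathcal B=\{2^{-i}:3\le i\le3+\lceil\log_2p\rceil\}$. Let
\[
\Lambda=(m+1)(3N)^m,\qquad C_0=2\cdot3^\alpha\Lambda^2,\qquad A(b)=2C_0Lb^{\alpha+1}.
\]
Given a family $(\widehat\theta_b)_{b\in\mathcal B}$ in a normed space with norm $|\cdot|$, we select
\begin{equation}\label{eq:select}
\widehat b\in\operatorname*{arg\,min}_{b\in\mathcal B}\{U(b)+2A(b)\},\qquad
U(b)=\max_{b'\in\mathcal B,\ b'\ge b}\big(|\widehat\theta_b-\widehat\theta_{b'}|-2A(b')\big)_+ .
\end{equation}
Let $\widehat\Gamma$ be the element selected from $(\widehat K_b)$ for the operator norm, and let $\widehat\psi_\ell=\psi_\ell(\widehat\Gamma)$. Let $\widehat\lambda_\ell$ be the element selected from the real numbers $(\lambda_\ell(\widehat K_b))$. The rule balances two biases and needs no threshold for the stochastic error. When $q=4$, the only parameters used are $\alpha$ and $L$.

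\subsection{Minimax upper bounds and exact rates}

\begin{thm}[Adaptive upper bounds]\label{thm:ub}
Assume $h_{\max}\le1/(8N)$ and $b_*\le1/32$. Under \emph{(H1)--(H3)},
\[
\E\op{\widehat\Gamma-\Gamma}^2\le C\big(v_n^2+L^2D_{2\alpha}+\Delta^2\big).
\]
If \emph{(H4)} also holds, then
\begin{align*}
\E\big[d^2(\widehat\psi_\ell,\psi_\ell)\big]&\le\frac C{g^2}\big(v_n^2+L^2D_{2\alpha}+\Delta^2\big),\\
\E\big[(\widehat\lambda_\ell-\lambda_\ell)^2\big]&\le C\Big(v_n^2+\frac{(V+L)^2}{g^2}L^2D_\alpha^2+\Delta^2\Big).
\end{align*}
\end{thm}

Combined with Section~\ref{sec:lb}, this yields our main result.

\begin{thm}[Minimax rates]\label{thm:main}
Assume \eqref{eq:compat}, and let $n\ge1$ and the envelope be arbitrary.
\begin{enumerate}
\item If the grid is regular, or if $Lh_{\max}^\alpha\le g$, then, with constants depending only on $\alpha$,
\[
\R_\psi(\Q)\asymp\min\bigg\{1,\ \frac1{g^2}\Big(\frac{V^2}{n^{2-4/q}}+L^2D_{2\alpha}+\Delta^2\Big)\bigg\}.
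\]
\item On every grid, with constants depending only on $\alpha,L,V,g$,
\[
\R_\psi(\Q)\asymp n^{4/q-2}+D_{2\alpha}+\Delta^2,\qquad
\R_\lambda(\Q)\asymp n^{4/q-2}+D_{\alpha}^2+\Delta^2 .
\]
\end{enumerate}
\end{thm}

For $q=4$, the bound \eqref{eq:source} therefore remains attainable on every grid with $D_{2\alpha}=O(p^{-2\alpha})$, and under every envelope with $\Delta=O(Lp^{-\alpha})$. Neither condition can be relaxed if the bound is to hold for all $n$. The first statement also shows that, under moment assumptions and \eqref{eq:compat}, the rank affects the order of the minimax risk only through the gap.

\subsection{Stationary noise}\label{sec:st}

A short-range convolution acts on a smooth function almost as a multiple of the identity, except near the ends of the interval. It therefore moves the eigenvalues more than the eigenfunctions. To benefit from this, we build an estimator whose main bias is itself close to a convolution.

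Let the grid be regular and let $Q=\lfloor pb_*\rfloor+1$, with $(m+1)Q<p$. Denote by $l_1,\dots,l_{m+1}$ the Lagrange polynomials for the nodes $1,\dots,m+1$. Set
\[
\widehat\gamma(k)=\widehat G_{1,1+k}-\sum_{i=1}^{m+1}l_i(k/Q)\,\widehat G_{1,1+iQ}\quad(0\le k<Q),\qquad\widehat\gamma(k)=0\quad(k\ge Q).
\]
For $s\in[t_j,t_{j+1})$ and $j'=\min(j,p-m)$, let $\pi_{j'}(s),\dots,\pi_{j'+m}(s)$ be the Lagrange weights at $s$ for the nodes $t_{j'},\dots,t_{j'+m}$. Let $\pi_k(s)=0$ for the other indices $k$. The estimator is $\psi_\ell(\widehat K^{\st})$, where
\[
\widehat K^{\st}(s,t)=\sum_{j,k=1}^p\pi_j(s)\pi_k(t)\big(\widehat G_{jk}-\widehat\gamma(|j-k|)\big).
\]

\begin{thm}[Minimax rates under stationary noise]\label{thm:st}
Assume \eqref{eq:compat} and $\alpha>1/2$. For all $n,p\ge1$ and every envelope, with constants depending only on $\alpha,L,V,g$,
\[
\R_\psi(\Q^{\st})\asymp n^{4/q-2}+p^{-2\alpha}+\Delta_{\st}^2,\qquad
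\R_\lambda(\Q^{\st})\asymp n^{4/q-2}+p^{-2\alpha}+\Delta^2 .
\]
The second statement holds for all $\alpha>0$.
\end{thm}

For eigenfunctions, stationarity thus replaces the supremum norm of $F$ by its $\mathbb L^2$ norm.

\begin{rem}\label{rem:gauss}
For $q=4$, the second part of Theorem~\ref{thm:main} and Theorem~\ref{thm:st} remain true if the classes are restricted to Gaussian laws with $\varepsilon$ independent of $X$. This is shown in Subsection~\ref{sec:prooflb}.
\end{rem}

\section{Examples of noises and grids}\label{sec:ex}

In this section $q=4$, the parameters $\alpha,L,V,g,\ell$ are fixed and satisfy \eqref{eq:compat}, and $\sigma^2\in(0,2V]$ and $\kappa>0$ are fixed. Constants may depend on all of these. The grid is regular except in Subsection~\ref{sec:hole}.

\subsection{Polynomial decay of the correlations}

\begin{cor}\label{cor:pol}
Let $\varrho(u)=\sigma^2(1+pu)^{-\kappa}$, so that \emph{(H3)} reads $|\Sigma_{jk}|\le\sigma^2(1+|j-k|)^{-\kappa}$. Put $a=1$ if $\mathcal C=\Q$, and $a=3/2$ if $\mathcal C=\Q^{\st}$. For every $\alpha>0$, uniformly in $n\ge1$ and $p\ge2$,
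\[
\R_\psi(\mathcal C)\asymp\frac1n+p^{-2\alpha}+
\begin{cases}
p^{-2\kappa}&\text{if }\kappa<a,\\
p^{-2a}(\log p)^{4-2a}&\text{if }\kappa=a,\\
p^{-2\kappa(\alpha+a)/(\alpha+\kappa)}&\text{if }\kappa>a.
\end{cases}
\]
The risk is of order $n^{-1}+p^{-2\alpha}$ for all $n$ and $p$ if and only if
\[
\kappa\ge\max(\alpha,\alpha^2/a),
\]
where the inequality has to be strict when $\alpha=a$. For both classes, $\R_\lambda(\mathcal C)$ is given by the same formula with $a=1$.
\end{cor}

\begin{proof}
It suffices to consider large $p$. Then $b_*$ solves $\sigma^2(1+pb)^{-\kappa}=Lb^\alpha$, so that $b_*\asymp p^{-\kappa/(\alpha+\kappa)}$ and $\bar\varrho(u)\asymp p^{-\kappa}\max(u,b_*)^{-\kappa}$. For $u\le1/2$, the quantity $p^\kappa F(u)$ is thus of order
\[
1,\qquad\log\frac1{\max(u,b_*)},\qquad\max(u,b_*)^{1-\kappa},
\]
when $\kappa<1$, $\kappa=1$ and $\kappa>1$ respectively. The third term is obtained by evaluating $\Delta^2=F(0)^2$ and $\Delta_{\st}^2\asymp\int_0^{1/2}F^2$.

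Theorems~\ref{thm:main} and~\ref{thm:st} now cover everything except $\R_\psi(\Q^{\st})$ for $\alpha\le1/2$. In that case, either $\kappa<1$ and $\Delta\asymp\Delta_{\st}$, or $\kappa\ge1$ and $\Delta=O(p^{-\alpha})$. So the upper bound for $\Q$ matches the lower bound for $\Q^{\st}$ in Theorem~\ref{thm:lbfun}. The threshold follows on noting that $\kappa(\alpha+a)\ge\alpha(\alpha+\kappa)$ is equivalent to $\kappa\ge\alpha^2/a$.
\end{proof}

For instance, take $\alpha=\kappa=2$ and $n\ge p^4$. The eigenfunction risk is of order $p^{-3}$ in general and $p^{-7/2}$ under stationarity, against $p^{-4}$ for white noise. The eigenvalue risk is of order $p^{-3}$ with or without stationarity.

\begin{rem}[One cannot adapt to both the smoothness and the noise]
Let $1<\kappa<\alpha^2$, $\alpha'>\alpha$ and $n\ge p^{2\alpha}$, and assume \eqref{eq:compat} for $\alpha'$. Consider the two laws of Step~3 in Subsection~\ref{sec:prooflb}, with $\varsigma(t)=t$. One belongs to the class with smoothness $\alpha'$ and the envelope of Corollary~\ref{cor:pol}. The other belongs to the class with smoothness $\alpha$ and $\varrho=0$. They generate the same data, and their eigenfunctions are at squared distance at least of order $p^{-2\kappa(\alpha+1)/(\alpha+\kappa)}$. This is of larger order than the minimax risk of either class, so no estimator attains both rates.
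\end{rem}

\subsection{Exponential decay and finite range}

The envelope $\varrho(u)=\sigma^2e^{-\kappa pu}$ covers stationary ARMA errors, possibly multiplied by an arbitrary bounded scale depending on $j$. Here $b_*=O(p^{-1}\log p)$ and $\Delta=O((p^{-1}\log p)^{\alpha+1})$. The rate $n^{-1}+p^{-2\alpha}$ is therefore attained for every $\alpha$, without modelling the errors.

If $\varrho=\sigma^21_{(0,\delta)}$ with $\delta\le1$ and $L\delta^\alpha\le\sigma^2$, the noise is banded as in \cite{DP19}. Then $b_*=\delta$, $\Delta^2=L^2\delta^{2\alpha+2}$ and $\Delta_{\st}^2=L^2\delta^{2\alpha+3}/3$.

\subsection{A grid with a missing stretch}\label{sec:hole}

Let $\varrho=0$, and remove from the regular grid all the points in an interval of length $h\in[1/p,1/2]$, with $p\ge4$. Theorem~\ref{thm:main} gives
\[
\R_\psi(\Q)\asymp n^{-1}+p^{-2\alpha}+h^{2\alpha+1},\qquad\R_\lambda(\Q)\asymp n^{-1}+p^{-2\alpha}+h^{2\alpha+2}.
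\]
So about $p^{1/(2\alpha+1)}$ consecutive points can be lost with no change in the eigenfunction rate, and about $p^{1/(\alpha+1)}$ with no change in the eigenvalue rate.

\section*{Conclusion and perspectives}

The rate $n^{-1}+p^{-2\alpha}$ is a special case of a three-term rate, valid for every common grid and every non-increasing envelope of the noise covariance. Some questions are not settled here. The sharp gap dependence of the sampling term is proved under moment conditions, and we make no such claim for Gaussian processes. On irregular grids with $Lh_{\max}^\alpha>g$, our bounds match for fixed $g$ but not uniformly in $g$. Under stationarity, the estimator uses $b_*$, and we have not determined the eigenfunction rate for a general envelope when $\alpha\le1/2$.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorems~\ref{thm:lbfun} and~\ref{thm:lbval}}\label{sec:prooflb}

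We shall use the elementary inequality
\begin{equation}\label{eq:interp}
[f]_\alpha\le\big(2\|f^{(m)}\|_\infty\big)^{1-\beta}\|f^{(m+1)}\|_\infty^\beta .
\end{equation}
Let $e_j(t)=\sqrt2\cos(\pi jt)$, and let $\xi_0,\dots,\xi_\ell$ be independent standard Gaussian variables. Choose $5\ge a_1>\dots>a_{\ell-1}\ge4$ and $a_\ell=1/4$. The reference process is
\[
X^0=\sqrt{2g}\,\xi_0\one+\sum_{j=1}^\ell\sqrt{ga_j}\,\xi_je_j .
\]
Its kernel $K_0$ has $\lambda_\ell(K_0)=2g$ and $\psi_\ell(K_0)=\one$. By \eqref{eq:interp} and \eqref{eq:compat},
\[
[K_0(\cdot,t)]_\alpha\le20\pi^\alpha g\ell^{\alpha+1}\le L/2,\qquad K_0(t,t)\le12g\ell\le V/16.
\]
The $L^q$ norm of $X^0(t)$ is thus at most $3^{1/4}\sqrt V/4\le\sqrt V/2$. By Minkowski's inequality, (H2) holds whenever signal and observations differ from $X^0$ by variables of $L^q$ norm at most $\sqrt V/2$.

\begin{lem}\label{lem:two}
Let $P_0,P_1$ be laws satisfying \emph{(H2)} and \emph{(H3)}, with signal kernels $K_0$ and $K_1=K_0+E$. Assume that the laws of the data are at total variation distance at most $1/2$, and that for all $s,t$,
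\begin{equation}\label{eq:Econd}
E(s,t)\ge0,\qquad(E\one)(s)\le g/4,\qquad[E(\cdot,t)]_\alpha\le L/2 .
\end{equation}
Put $\mathsf m=\langle E\one,\one\rangle$ and $\mathsf s=\|E\one-\mathsf m\one\|$. Then $P_0,P_1\in\Q$, and any class $\mathcal C$ containing them satisfies
\[
\R_\psi(\mathcal C)\ge\frac{\mathsf s^2}{288g^2},\qquad\R_\lambda(\mathcal C)\ge\frac{\mathsf m^2}{32}.
\]
\end{lem}

\begin{proof}
Both kernels satisfy $[K_i(\cdot,t)]_\alpha\le L$. Schur's bound gives $\op E\le g/4$. By Weyl's inequality, (H4) holds for both laws and $\op{K_1}\le6g$.

Let $\lambda'=\lambda_\ell(K_1)$ and $\psi'=\psi_\ell(K_1)$. The function $(K_1-\lambda')\one$ differs from $E\one$ by a constant, and the spectrum of $K_1$ lies in $[0,6g]$. Hence, for both signs,
\[
\mathsf s\le\|(K_1-\lambda')\one\|=\|(K_1-\lambda')(\one\pm\psi')\|\le6g\|\one\pm\psi'\| .
\]
So $d(\one,\psi')\ge\mathsf s/(6g)$.

Next, $0\le E\one\le g/4$ gives $\mathsf m\le g/4$ and $\mathsf s^2\le g\mathsf m/4$. If $f=x\one+w$ with $w\in\operatorname{span}(e_1,\dots,e_{\ell-1})$, then
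\begin{align*}
\langle K_1f,f\rangle&\ge(2g+\mathsf m)x^2-2\mathsf s|x|\|w\|+\tfrac{15}4g\|w\|^2\\
&\ge(2g+\mathsf m-\mathsf s^2/g)x^2+\tfrac{11}4g\|w\|^2\ \ge\ (2g+\mathsf m/2)\|f\|^2 .
\end{align*}
These functions form a space of dimension $\ell$, so $\lambda'-2g\ge\mathsf m/2$.

We conclude by Le Cam's argument \cite[Chapter~2]{Tsy09}. If the two targets are at distance $\delta$, the two squared losses of any estimate add up to at least $\delta^2/2$. The minimum of the two densities of the data has mass at least $1/2$. The larger of the two risks is therefore at least $\delta^2/8$.
\end{proof}

We apply the lemma to three pairs of laws. In each, $\epsilon\in(0,1)$ is a sufficiently small constant depending only on $\alpha$.

\textbf{Step 1: sampling.}
Let $\phi=\one+e_\ell/2$, so that $0\le\phi\le2$, and let $\tau=\epsilon\min(v_n,g)$. Let $\zeta$ be independent of $X^0$, equal to $1$ and to $-1$ with probability $1/(4n)$ each, and to $0$ otherwise. Both laws have zero noise. Their signals are $X^0$ and $X^0+\sqrt{2n\tau}\,\zeta\phi$.

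The added term has squared $L^q$ norm at most $8\tau n^{1-2/q}\le8\epsilon V$, so (H2) holds. We have $E(s,t)=\tau\phi(s)\phi(t)$, $E\one=\tau\phi$ and $[E(\cdot,t)]_\alpha\le C\tau\ell^\alpha\le C\epsilon L$, so \eqref{eq:Econd} holds. All $n$ copies of $\zeta$ vanish with probability at least $1/2$, which bounds the total variation distance. Lemma~\ref{lem:two} applies with
\begin{equation}\label{eq:pair1}
\mathsf m=2\mathsf s=\epsilon\min(v_n,g).
\end{equation}

\textbf{Step 2: the grid.}
Fix a non-zero $C^\infty$ function $\chi:\mathbb R\to[0,1]$ supported in $[0,1/2]$, and let
\[
f(t)=\epsilon\sum_{j:\,h_j>0}\min\Big(1,\frac{Lh_j^\alpha}g\Big)\,\chi\Big(\frac{t-t_j}{h_j}\Big).
\]
Then $0\le f\le\epsilon$, and $f$ vanishes with all its derivatives at every $t_j$. Its seminorm on each cell $[t_j,t_{j+1}]$ is at most $\epsilon[\chi]_\alpha L/g$, so $[f]_\alpha\le2\epsilon[\chi]_\alpha L/g$.

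Both laws have zero noise. Their signals are $X^0$ and $X^0+\sqrt{2g}\,\xi_0f$, so the data have the same law. Condition (H2) holds because $g\le V$. The kernel
\[
E(s,t)=2g\big(f(s)+f(t)+f(s)f(t)\big)
\]
satisfies $0\le E\le6\epsilon g$ and $[E(\cdot,t)]_\alpha\le4g[f]_\alpha$, which gives \eqref{eq:Econd}. Moreover $E\one=2g\big((1+\|f\|_1)f+\|f\|_1\one\big)$. The support of $f$ has measure at most $1/2$, so $\|f\|_1^2\le\|f\|^2/2$. It follows that
\begin{equation}\label{eq:pair2}
\mathsf s^2\ge2g^2\|f\|^2\ge c\sum_jh_j\min(Lh_j^\alpha,g)^2,\qquad
\mathsf m\ge4g\|f\|_1\ge c\sum_jh_j\min(Lh_j^\alpha,g).
\end{equation}

\textbf{Step 3: the noise.}
We may assume $b_*>0$, since otherwise $\Delta=0$. Fix an even, positive definite $C^\infty$ function $\varphi:\mathbb R\to[0,1]$, supported in $[-1/4,1/4]$, with $\varphi(0)=1$. The normalized autocorrelation of a non-negative bump is an example. Put $I_\varphi=\int\varphi\le1$, and fix $\delta\in(0,1/4)$ such that $\varphi\ge1/2$ on $[-\delta,\delta]$.

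Let $\mu$ be the positive measure on $(0,1]$ with $\mu((u,1])=\bar\varrho(u+)$ for $0\le u<1$. It is carried by $[b_*,1]$, has mass $Lb_*^\alpha$, and satisfies $\int x\,\mu(dx)=\Delta$. The function
\[
\Phi(u)=\int\varphi(u/x)\,\mu(dx)
\]
is even, non-negative, positive definite and supported in $[-1/4,1/4]$. Since $\varphi(u/x)=0$ for $x\le|u|$, we have
\begin{equation}\label{eq:Phi}
\Phi(u)\le\varrho(|u|)\quad(0<|u|\le1),\qquad\int_{\mathbb R}\Phi=I_\varphi\Delta,\qquad\|\Phi^{(k)}\|_\infty\le\|\varphi^{(k)}\|_\infty Lb_*^{\alpha-k}.
\end{equation}

Let $\theta=\epsilon\min(1,g/\Delta)$, and let either $\varsigma(t)=t$ or $\varsigma(t)=1$. Let $Z$ be a centered Gaussian process, independent of $X^0$, with covariance
\[
E(s,t)=\theta\,\varsigma(s)\varsigma(t)\,\Phi(s-t).
\]
Under $P_0$ the signal is $X^0$ and the noise is $(Z(t_j))_j$. Under $P_1$ the signal is $X^0+Z$ and the noise is zero. The data have the same law in both cases.

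By \eqref{eq:Phi}, condition (H3) holds and $E\one\le\theta\Delta\le\epsilon g$. Condition (H2) holds because $E(t,t)\le\theta Lb_*^\alpha\le2\epsilon V$. Leibniz's rule gives $|\partial_s^kE|\le C\theta Lb_*^{\alpha-k}$ for $k=m,m+1$, and then \eqref{eq:interp} gives $[E(\cdot,t)]_\alpha\le C\epsilon L$. So Lemma~\ref{lem:two} applies.

Take first $\varsigma(t)=t$. Since $\Phi$ is even, $(E\one)(s)=\theta I_\varphi\Delta\,s^2$ for $s\in[1/4,3/4]$. Therefore
\begin{equation}\label{eq:pair3}
\min(\mathsf s,\mathsf m)\ge c\,\theta\Delta\ge c\min(\Delta,g).
\end{equation}
Averaging the bounds provided by \eqref{eq:pair1}, \eqref{eq:pair2} and \eqref{eq:pair3} proves both theorems for $\Q$.

\textbf{Step 4: the stationary class.}
Let the grid be regular. The laws of Steps 1 and 2 belong to $\Q^{\st}$, and so do those of Step~3 with $\varsigma=\one$. For this choice, $E\one=\theta I_\varphi\Delta$ on $[1/4,3/4]$. Hence $\mathsf m\ge c\min(\Delta,g)$, which completes the proof of Theorem~\ref{thm:lbval}.

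For almost every $u\in(0,\delta)$ we have $\Phi(u)\ge\frac12\mu((u/\delta,1])=\frac12\bar\varrho(u/\delta)$. Thus, for $0\le s\le\delta$,
\[
(E\one)(s+\tfrac14)-(E\one)(s)=\theta\int_s^\infty\Phi\ge\frac{\theta\delta}2F(s/\delta).
\]
It follows that
\[
\mathsf s^2\ge\frac12\int_0^\delta\big((E\one)(s+\tfrac14)-(E\one)(s)\big)^2ds\ge\frac{\theta^2\delta^3}8\Delta_{\st}^2 .
\]
Since $\Delta\le L$ and $g\le L$, we have $\theta\ge\epsilon g/L$. This completes the proof of Theorem~\ref{thm:lbfun}.\qed

\textbf{Proof of Remark~\ref{rem:gauss}.}
Only Step~1 uses a non-Gaussian law. Replace $\sqrt{2n}\,\zeta$ there by a standard Gaussian variable and take $\tau=\epsilon g/\sqrt n$. After whitening, the Gaussian coordinates of the two signals differ only in the variance of one direction, by a factor $1+x$ with $x=3\tau/(2g)$. The Kullback--Leibler divergence between the samples is at most $\frac n2(x-\log(1+x))\le\epsilon^2$. By Pinsker's inequality, Lemma~\ref{lem:two} applies with $\mathsf m=2\mathsf s=\epsilon g/\sqrt n$. This gives the term $n^{-1}$ in both risks.\qed

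\subsection{Proof of Theorem~\ref{thm:ub}}\label{sec:proofub}

\textbf{Step 1: the nodes.}
Fix $b\in\mathcal B$ and $s\le t$. The intervals in \eqref{eq:windows} are contained in $[0,1]$. Those of the first family lie within $3r$ of $s$, and those of the second within $3r$ of $t$.

Suppose that an interval of the first family contains no grid point. It is then strictly contained in some $[t_j,t_{j+1}]$. So $h_j>r/N$ and $\operatorname{dist}(s,[t_j,t_{j+1}])\le3r<3Nh_j$. This gives $H(s)\ge Nh_j>r$, a contradiction. The same argument applies to the second family, so all the nodes exist.

Two nodes of the same family are at least $r/N$ apart. Hence
\begin{equation}\label{eq:weights}
\sum_i|w_i|\le\Lambda,\qquad\sum_k|w_k'|\le\Lambda .
\end{equation}
Since $r\le1/8$, and $r\ge b$ when $t-s\le b$, we also have
\begin{equation}\label{eq:sep}
y_k-x_i\ge r+(1-3r)(t-s)\ge\tfrac12\max(b,t-s).
\end{equation}
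Finally, the points within $3Nh_j$ of $[t_j,t_{j+1}]$ form a set of measure at most $(6N+1)h_j$, so
\begin{equation}\label{eq:H}
\int_0^1H(s)^x\,ds\le(6N+1)N^xD_x\qquad(x>0).
\end{equation}

\textbf{Step 2: decomposition of the error.}
Insert $\widehat G=K+\Sigma+(\widehat G-G)$ in \eqref{eq:Khat}, and call the three resulting symmetric kernels $K_b$, $R_b$ and $W_b$.

\emph{The signal.} We claim that
\begin{equation}\label{eq:bias}
|K_b(s,t)-K(s,t)|\le C_0Lr^\alpha .
\end{equation}
Lagrange weights reproduce polynomials of degree $m$. If $I$ is an interval containing $s$ and all the $x_i$, Taylor's formula at $s$ therefore gives
\[
\Big|\sum_iw_if(x_i)-f(s)\Big|\le\Lambda[f]_{\alpha,I}(3r)^\alpha ,
\]
and the same holds for $t$ and the $y_k$. Suppose first that $x_i\le t$ for all $i$. Write
\[
K_b(s,t)-K(s,t)=\Big[\sum_iw_iK(x_i,t)-K(s,t)\Big]+\sum_iw_i\Big[\sum_kw_k'K(x_i,y_k)-K(x_i,t)\Big].
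\]
The first bracket involves $K(\cdot,t)$ on $[0,t]$, and the others involve $K(x_i,\cdot)$ on $[x_i,1]$. By (H1) and symmetry, the total is at most $(\Lambda+\Lambda^2)L(3r)^\alpha$ in absolute value. If instead some $x_i>t$, then $y_k>s$ for all $k$. We then exchange the order of the two steps, using $K(s,\cdot)$ on $[s,1]$ and $K(\cdot,y_k)$ on $[0,y_k]$. This proves \eqref{eq:bias}.

Write $K_b-K=S_b+S_b'$, where $S_b$ is the restriction of $K_b-K$ to the set on which $r=\max(H(s),H(t))$. With $\omega=C_0LH^\alpha$, we get from \eqref{eq:bias}
\[
|S_b(s,t)|\le\omega(s)+\omega(t),\qquad|S_b'(s,t)|\le C_0Lb^\alpha1_{\{|s-t|\le b\}} .
\]
The Hilbert--Schmidt norm gives $\op{S_b}\le2\|\omega\|$, and Schur's bound gives $\op{S_b'}\le A(b)$. By \eqref{eq:H}, $\|\omega\|^2\le CL^2D_{2\alpha}$ and $\|\omega\|_1\le CLD_\alpha$.

\emph{The noise.} By (H3), \eqref{eq:weights} and \eqref{eq:sep}, $|R_b(s,t)|\le\Lambda^2\varrho\big(\frac12\max(b,|s-t|)\big)$. Schur's bound and the monotonicity of $\varrho$ yield
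\[
\op{R_b}\le2\Lambda^2\Big(b\,\varrho(b/2)+2\int_{b/2}^{1/2}\varrho\Big)\le8\Lambda^2\int_{b/4}^1\varrho=:B(b).
\]

\emph{The stochastic error.} By (H2), $\E|Y(t_j)Y(t_k)|^{q/2}\le V^{q/2}$. For $q<4$, the bias of $\widehat G_{jk}$ is thus at most $V^{q/2}T^{1-q/2}=v_n$, and its variance is at most $V^{q/2}T^{2-q/2}/n=v_n^2$. For $q=4$ there is no bias and the variance is at most $v_n^2$. In all cases,
\begin{equation}\label{eq:entry}
\E(\widehat G_{jk}-G_{jk})^2\le2v_n^2 .
\end{equation}
By \eqref{eq:weights} and Minkowski's inequality, $\E W_b(s,t)^2\le2\Lambda^4v_n^2$.

Let $b_0=\min\mathcal B$. When $|s-t|>b$, the widths $b$ and $b_0$ give the same $r$, so $W_b(s,t)=W_{b_0}(s,t)$. Consequently, $W^*=\max_{b\in\mathcal B}\op{W_b}$ satisfies
\[
\E(W^*)^2\le\E\iint W_{b_0}^2+\sum_{b\in\mathcal B}\E\iint_{|s-t|\le b}W_b^2\le2\Lambda^4v_n^2\Big(1+\sum_{b\in\mathcal B}2b\Big)\le3\Lambda^4v_n^2 .
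\]

\textbf{Step 3: conclusion.}
Let $b_1$ be the smallest element of $\mathcal B$ with $b_1\ge4b_*$. It exists because $b_*\le1/32$. Either $b_1<8b_*$, or $b_1=b_0\le1/(p+1)$. Hence
\begin{equation}\label{eq:oracle}
A(b_1)+B(b_1)\le C\big(\Delta+L(p+1)^{-\alpha}\big)\le C(\Delta+LD_\alpha).
\end{equation}
By Step~2, for every $b\in\mathcal B$,
\[
\op{\widehat K_b-\Gamma}\le A(b)+B(b)+2\|\omega\|+W^* .
\]
Lemma~\ref{lem:select}, \eqref{eq:oracle} and $D_\alpha^2\le D_{2\alpha}$ give the bound on $\widehat\Gamma$. The bound on $\widehat\psi_\ell$ then follows from Lemma~\ref{lem:fun}.

For the eigenvalue, apply Lemma~\ref{lem:val} to $K$ and $K+S_b$. Both are bounded by $V+2C_0L$, and $\lambda_\ell\ge g$. Using Weyl's inequality for the remaining terms, we obtain
\[
|\lambda_\ell(\widehat K_b)-\lambda_\ell|\le A(b)+B(b)+\frac{2(V+2C_0L)}g\|\omega\|_1+W^*
\]
for every $b\in\mathcal B$. We conclude by Lemma~\ref{lem:select} and \eqref{eq:oracle}, noting that $(V+L)/g\ge1$.\qed

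\subsection{Proof of Theorem~\ref{thm:main}}

The estimators $\widehat\psi=\one$ and $\widehat\lambda=0$ show that $\R_\psi(\Q)\le2$ and $\R_\lambda(\Q)\le V^2$. If $h_{\max}\le1/(8N)$ and $b_*\le1/32$, the upper bounds follow from this and Theorem~\ref{thm:ub}. Otherwise $LD_\alpha+\Delta\ge cL\ge cg$, and the trivial bounds suffice.

If $Lh_{\max}^\alpha\le g$, the grid term of Theorem~\ref{thm:lbfun} equals $L^2D_{2\alpha}$. On the regular grid it equals $\min(L^2D_{2\alpha},g^2)$. This gives the lower bound in the first statement.

On any grid, $\min(Lh_j^\alpha,g)\ge gh_j^\alpha$ because $g\le L$. Moreover $v_n\le V$, $D_x\le1$ and $\Delta\le L$, so the outer minima in Theorems~\ref{thm:lbfun} and~\ref{thm:lbval} only change the constants. This gives the lower bounds in the second statement.\qed

\subsection{Proof of Theorem~\ref{thm:st}}

In this proof, constants may depend on $\alpha,L,V,g$. The lower bounds follow from Theorems~\ref{thm:lbfun} and~\ref{thm:lbval}, and the upper bound on $\R_\lambda$ from Theorem~\ref{thm:main}. It remains to bound $\R_\psi(\Q^{\st})$ from above.

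\textbf{Step 1: reductions.}
If $b_*<1/p$, then $\Delta\le Lp^{-\alpha}$ and Theorem~\ref{thm:main} gives the result. So assume $b_*\ge1/p$. We have $F(u)\ge\Delta-Lb_*^\alpha u$ and $b_*\le\Delta/(Lb_*^\alpha)\le1$. Integrating the square gives
\begin{equation}\label{eq:DD}
\Delta_{\st}^2\ge\frac{\Delta^3}{3Lb_*^\alpha}\ge\max\Big(\frac{\Delta^3}{3L},\frac{\Delta^2}{3p}\Big).
\end{equation}
Since $\R_\psi\le2$, we may therefore assume that $\Delta$ is below a constant of our choice. As $Lb_*^{\alpha+1}\le\Delta$, we may in particular assume $2(m+1)b_*<1$. Now $b_*<Q/p\le2b_*$, so $(m+1)Q<p$ and $\widehat K^{\st}$ is well defined.

The weights satisfy $|\pi_k|\le C$ and $\sum_k\pi_k=1$, and $\pi_k(s)=0$ if $|s-t_k|>(m+1)/p$. Moreover,
\begin{equation}\label{eq:mass}
\int_0^1\pi_k=\frac1p\qquad\text{for }m<k<p-m .
\end{equation}
Indeed, such a node is used by exactly $m+1$ cells, once in each position, and the weights on one cell sum to one.

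\textbf{Step 2: the residual noise.}
Let $\widetilde\gamma$ be defined like $\widehat\gamma$ with $G$ in place of $\widehat G$, and let $z=\gamma-\widetilde\gamma$. For $k\ge Q$ we have $z(k)=\gamma(k)$. For $k<Q$,
\[
z(k)=\sum_{i=1}^{m+1}l_i(k/Q)K(0,iQ/p)-K(0,k/p)+\sum_{i=1}^{m+1}l_i(k/Q)\gamma(iQ).
\]
By Taylor's formula and (H3), this is at most $CL(Q/p)^\alpha+C\varrho(Q/p)\le CLb_*^\alpha$ in absolute value. Thus
\begin{equation}\label{eq:z}
|z(k)|\le C\bar\varrho(k/p)\qquad(0\le k<p).
\end{equation}
Write $\widehat K^{\st}=K+R+W$, where
\[
R(s,t)=\sum_{j,k}\pi_j(s)\pi_k(t)z(|j-k|).
\]
The kernel $W$ is the sum of two parts. The first is the interpolation error of $K$, which is at most $CLp^{-\alpha}$ by Taylor's formula in each variable. The second is, at each $(s,t)$, a combination of a bounded number of the errors $\widehat G_{jk}-G_{jk}$ with bounded coefficients. By \eqref{eq:entry},
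\begin{equation}\label{eq:Wst}
\E\op W^2\le C(v_n^2+p^{-2\alpha}).
\end{equation}

Let $\nu=\min(\alpha,1)>1/2$. The function $\bar\varrho$ is non-increasing, and $\bar\varrho(0)=\bar\varrho(1/p)$ because $b_*\ge1/p$. Comparing sums with integrals gives, for $0\le k<p$,
\begin{equation}\label{eq:sum1}
\frac1p\sum_{i=k}^{p-1}\bar\varrho(i/p)\le2F\Big(\frac{(k-1)_+}p\Big).
\end{equation}
In the same way, followed by an integration by parts and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:sum2}
\frac1p\sum_{i=0}^{p-1}\bar\varrho(i/p)\Big(\frac{i+1}p\Big)^\nu\le C\int_0^1\bar\varrho(u)u^\nu du=C\nu\int_0^1F(u)u^{\nu-1}du\le C\Delta_{\st}.
\end{equation}
Put $\bar z=p^{-1}\sum_{|i|<p}z(|i|)$. By \eqref{eq:z}, \eqref{eq:sum1} and Schur's bound, both $\op R$ and $|\bar z|$ are at most $C\Delta$. By Step~1 we may assume that they are at most $g/8$.

\textbf{Step 3: $R$ acts on $\psi_\ell$ almost as the scalar $\bar z$.}
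We have $|K(s,u)-K(t,u)|\le C|s-t|^\nu$ for all $s,t,u$. This is clear if $\alpha\le1$. If $\alpha>1$, the Taylor polynomial of degree $m$ of $K(\cdot,u)$ at any point is bounded by $V+L$ on $[0,1]$, so its derivative at that point is bounded by $C$. Since $\psi_\ell=\lambda_\ell^{-1}\Gamma\psi_\ell$, we deduce
\[
\|\psi_\ell\|_\infty\le V/g,\qquad|\psi_\ell(s)-\psi_\ell(t)|\le C|s-t|^\nu .
\]
Now write
\[
(R\psi_\ell)(s)-\bar z\psi_\ell(s)=\sum_j\pi_j(s)\big(I_j(s)+\psi_\ell(s)J_j\big),
\]
where
\[
I_j(s)=\sum_kz(|j-k|)\int\pi_k(t)\big(\psi_\ell(t)-\psi_\ell(s)\big)dt,\qquad J_j=\sum_kz(|j-k|)\int\pi_k-\bar z .
\]
If $\pi_j(s)\pi_k(t)\ne0$, then $|s-t|\le C(|j-k|+1)/p$. So \eqref{eq:z} and \eqref{eq:sum2} give $|I_j(s)|\le C\Delta_{\st}$ whenever $\pi_j(s)\ne0$.

Let $k_j=\min(j-m,p-m-j)_+$. By \eqref{eq:mass}, the terms of lag less than $k_j$ cancel in $J_j$. So \eqref{eq:z} and \eqref{eq:sum1} give $|J_j|\le CF((k_j-1)_+/p)$. Each value of $(k_j-1)_+$ is taken by at most $2m+3$ indices $j$. The supports of the $\pi_j$ have measure at most $C/p$ and bounded overlap. Therefore
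\[
\|R\psi_\ell-\bar z\psi_\ell\|^2\le C\Delta_{\st}^2+\frac Cp\sum_{i=0}^{p-1}F(i/p)^2\le C\Big(\Delta_{\st}^2+\frac{\Delta^2}p\Big)\le C\Delta_{\st}^2,
\]
where we used the monotonicity of $F$ and then \eqref{eq:DD}.

\textbf{Step 4: conclusion.}
If $\op W\le g/8$, Lemma~\ref{lem:fun} with the shift $\bar z$ gives
\[
d\big(\psi_\ell(\widehat K^{\st}),\psi_\ell\big)\le C\big(\Delta_{\st}+\op W\big).
\]
If $\op W>g/8$, the same inequality holds because $d\le\sqrt2$. Squaring, taking expectations and using \eqref{eq:Wst} ends the proof.\qed

\subsection{Technical lemmas}

The first lemma is a deterministic form of the comparison argument of \cite{GL11}.

\begin{lem}\label{lem:select}
Assume that $|\widehat\theta_b-\theta|\le A(b)+B(b)+\eta$ for all $b\in\mathcal B$, where $B\ge0$ is non-increasing and $\eta\ge0$ does not depend on $b$. Then the choice \eqref{eq:select} satisfies
\[
|\widehat\theta_{\widehat b}-\theta|\le5\min_{b\in\mathcal B}\{A(b)+B(b)+\eta\}.
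\]
\end{lem}

\begin{proof}
Fix $b\in\mathcal B$. For $b'\ge b$ we have $|\widehat\theta_b-\widehat\theta_{b'}|\le2A(b')+2B(b)+2\eta$, so $U(b)\le2B(b)+2\eta$. If $\widehat b\le b$, then
\[
|\widehat\theta_{\widehat b}-\widehat\theta_b|\le U(\widehat b)+2A(b)\le U(b)+4A(b).
\]
If $\widehat b>b$, then
\[
|\widehat\theta_{\widehat b}-\widehat\theta_b|\le U(b)+2A(\widehat b)\le2U(b)+2A(b).
\]
Both bounds are at most $4(A(b)+B(b)+\eta)$, and the triangle inequality concludes.
\end{proof}

The next one is the classical Davis--Kahan argument, with a shift; compare \cite[Lemma~4.3]{Bos00}.

\begin{lem}\label{lem:fun}
Let $\Gamma$ satisfy \emph{(H4)} and let $S$ be compact and self-adjoint. If $\op{S-\Gamma}\le g/4$ and $|x|\le g/4$, then
\[
d(\psi_\ell(S),\psi_\ell)\le\frac{2\sqrt2}g\,\|(S-\Gamma-x)\psi_\ell\| .
\]
For every $S$, we have $d(\psi_\ell(S),\psi_\ell)\le4\sqrt2\,\op{S-\Gamma}/g$.
\end{lem}

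\begin{proof}
By Weyl's inequality, $\lambda_\ell(S)\ge3g/4$. On the orthogonal complement of $\psi_\ell(S)$, the spectrum of $S$ consists of values $\lambda_k(S)$ with $k\ne\ell$ and of non-positive numbers. All of these are at distance at least $3g/4$ from $\lambda_\ell$, hence at least $g/2$ from $\lambda_\ell+x$. With $y=|\langle\psi_\ell(S),\psi_\ell\rangle|$, this gives
\[
\frac g2\sqrt{1-y^2}\le\|(S-\lambda_\ell-x)\psi_\ell\|=\|(S-\Gamma-x)\psi_\ell\| .
\]
The first claim follows from $d^2=2(1-y)\le2(1-y^2)$. For the second, take $x=0$ if $\op{S-\Gamma}\le g/4$, and use $d\le\sqrt2$ otherwise.
\end{proof}

The last lemma explains why eigenvalues depend on the grid through $D_\alpha$ only.

\begin{lem}\label{lem:val}
Let $S,S'$ be symmetric kernels bounded in absolute value by $M_0$, with $|S(s,t)-S'(s,t)|\le\omega(s)+\omega(t)$. If $\lambda=\max(\lambda_\ell(S),\lambda_\ell(S'))>0$, then
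\[
|\lambda_\ell(S)-\lambda_\ell(S')|\le2M_0\|\omega\|_1/\lambda .
\]
\end{lem}

\begin{proof}
By symmetry, assume $\lambda=\lambda_\ell(S)$. Let $f$ be a unit vector in the span of the first $\ell$ eigenfunctions of $S$. Then $f=Sh$ with $\|h\|\le1/\lambda$, so $\|f\|_\infty\le M_0/\lambda$. Hence
\[
\langle S'f,f\rangle\ge\lambda-2\|\omega\|_1\|f\|_\infty\|f\|_1\ge\lambda-2M_0\|\omega\|_1/\lambda .
\]
The claim follows from the definition of $\lambda_\ell(S')$.
\end{proof}

\begin{thebibliography}{BoPRR26}

\bibitem[BePRR25]{Bel25}
R.~Belhakem, F.~Picard, V.~Rivoirard, and A.~Roche.
Minimax estimation of functional principal components from noisy discretized functional data.
{\em Scand. J. Stat.}, 52(1):38--80, 2025.

\bibitem[BL16]{BL16}
J.~Beran and H.~Liu.
Estimation of eigenvalues, eigenvectors and scores in FDA models with dependent errors.
{\em J. Multivariate Anal.}, 147:218--233, 2016.

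\bibitem[BH24]{BH24}
M.~Berger and H.~Holzmann.
Optimal rates for estimating the covariance kernel from synchronously sampled functional data.
arXiv:2407.13641, 2024.

\bibitem[Bos00]{Bos00}
D.~Bosq.
{\em Linear Processes in Function Spaces}. Springer, 2000.

\bibitem[BoPRR26]{Bou26}
N.~Bourarach, F.~Picard, V.~Rivoirard, and A.~Roche.
Minimax estimation of functional principal components from noisy discretized functional data: the case of smooth processes.
arXiv:2605.06417, 2026.

\bibitem[BCL13]{BCL13}
S.~Bubeck, N.~Cesa-Bianchi, and G.~Lugosi.
Bandits with heavy tail.
{\em IEEE Trans. Inform. Theory}, 59(11):7711--7717, 2013.

\bibitem[CY11]{CY11}
T.~T. Cai and M.~Yuan.
Optimal estimation of the mean function based on discretely sampled functional data: phase transition.
{\em Ann. Statist.}, 39(5):2330--2355, 2011.

\bibitem[DP19]{DP19}
M.-H. Descary and V.~M. Panaretos.
Functional data analysis by matrix completion.
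{\em Ann. Statist.}, 47(1):1--38, 2019.

\bibitem[DLLO16]{DLLO16}
L.~Devroye, M.~Lerasle, G.~Lugosi, and R.~I. Oliveira.
Sub-Gaussian mean estimators.
{\em Ann. Statist.}, 44(6):2695--2725, 2016.

\bibitem[GL11]{GL11}
A.~Goldenshluger and O.~Lepski.
Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality.
{\em Ann. Statist.}, 39(3):1608--1632, 2011.

\bibitem[HW26]{HW26}
H.~Holzmann and K.~Wilk.
Transferring supremum-norm rates and weak convergence of covariance kernel estimators to functional principal components.
arXiv:2607.01931, 2026.

\bibitem[KS20]{KS20}
D.~Krieg and M.~Sonnleitner.
Random points are optimal for the approximation of Sobolev functions.
arXiv:2009.11275, 2020.

\bibitem[MP24]{MP24}
N.~Mohammadi and V.~M. Panaretos.
Functional data analysis with rough sample paths?
{\em J. Nonparametr. Stat.}, 36, 2024.

\bibitem[Tsy09]{Tsy09}
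A.~B. Tsybakov.
{\em Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem[YY26]{YY26}
S.~Yan and F.~Yao.
Functional principal component analysis: minimax optimality from sparse to dense designs and beyond.
arXiv:2611.24228, 2026.

\bibitem[YMW05]{YMW05}
F.~Yao, H.-G. M\"uller, and J.-L. Wang.
Functional data analysis for sparse longitudinal data.
{\em J. Amer. Statist. Assoc.}, 100(470):577--590, 2005.

\bibitem[ZWY25]{ZWY25}
H.~Zhou, D.~Wei, and F.~Yao.
Theory of functional principal component analysis for discretely observed data.
{\em Ann. Statist.}, 53(5):2103--2127, 2025.

\end{thebibliography}

\end{document}
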